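# A Denotational Semantics for First-Order Logic, Complete in the Limit for Uniform Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt [Apt00] gave a denotational semantics that executes first-order formulas over an arbitrary interpretation, and proved it sound. It can end in an error state even when the formula is easy to solve. We give a semantics, indexed by a level $n$, for formulas with recursive procedures and unrestricted negation, the procedures being read by their three-valued completion. It is sound, and it is complete in the limit. The error disappears at some level exactly when the formula can be solved by some algorithm that consults the interpretation only through ground atoms and is correct for all interpretations or, more generally, for all models of given axioms.

We prove two further results for the case without procedures and axioms. First, a formula that can be solved in this way has a solution whose terms are bounded in size independently of the interpretation. For formulas with unnested atoms the bound is a tower of exponentials of height linear in the quantifier rank, and linear height is necessary. Second, for quantifier-free formulas a computable level is already complete, whereas one quantifier can rule out every complete algorithm that always terminates.

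## 1 Introduction

### Background

In the *formulas as programs* approach of Apt and Bezem [AB99], running a first-order formula means searching for values that satisfy it in a given interpretation. Apt [Apt00] described this computation denotationally. A formula $\phi$ maps a substitution $\theta$ to a finite set of substitutions, which may also contain the state *error*.

His Soundness Theorem has two parts:

1. every computed substitution makes the formula true;
2. if *error* is not an outcome, then $\phi\theta$ is equivalent to the disjunction of the computed answers, written as existentially quantified equations.

The semantics is uniform, in that it never needs more of the interpretation than the truth values of ground atoms. Some errors are therefore unavoidable. The theorem does not say which ones, and it would remain true of a semantics that always returned *error*.

### The Error State

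Many errors can in fact be avoided. Apt and Vermeulen [AV02] added a constraint store, managed by a parameter of the semantics, which allows one to postpone literals or to call a solver. Vermeulen [Ver03] extended this framework to search. Both papers prove soundness with respect to truth, and neither proves a converse. Vermeulen [Ver04] axiomatized the original semantics.

Completeness results are known in logic programming. Kunen [Kun87] characterized the three-valued consequences of the completion of Clark [Cla78]. Stuckey [Stu95] proved constructive negation complete for them over constraint domains, assuming a solver for the domain. In database theory, evaluation with oracle access to functions and predicates was studied by Suciu [Suc98] and by Guagliardo et al. [GLM+25]. Escobar-Molano, Hull and Jacobs [EHJ93] gave syntactic conditions under which terms of bounded depth suffice.

### Rationale for This Paper

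Our aim is to determine which errors are unavoidable and to remove all the others. We also treat recursion, which [Apt00] leaves as a major problem. We define outcomes $\mathit{Out}_n(Q)$ of a formula $Q$, each computable with finitely many tests of ground atoms, and prove the following.

- Both parts of the Soundness Theorem hold, also with recursion, and both have converses. In particular, *error* persists at all levels only if no sound uniform algorithm solves $Q$ (Theorem 1).
- Without procedures and axioms, the answers can be taken from a finite list computable from $Q$ alone (Theorem 2). This holds although confirming them may require unbounded search in the interpretation.
- Every sound uniform algorithm that always terminates, Apt's included, is matched at a computable level. Without procedures and axioms, a computable level is complete for quantifier-free formulas, and this fails with one quantifier (Theorem 3).

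For formulas without procedures, the mere existence of a complete algorithm follows from Gödel's completeness theorem by enumerating proofs. Theorem 1 shows that a compositional semantics attains this limit. Theorem 2 needs a different argument, which adapts to function symbols a method of Rossman [Ros08].

Section 2 explains what it means to solve a formula uniformly. Section 3 deals with literals and Section 4 with arbitrary formulas. Sections 5, 6 and 7 contain the three theorems, and Section 8 lists open problems.

## 2 Solving Formulas over Interpretations

Let $L$ be a first-order language with equality whose symbols are effectively listed. We use the connectives $\neg,\wedge,\vee,\exists$. We assume that the domain elements occurring in an initial substitution $\theta$ are named by constants of $L$, so that $\phi\theta$ is an ordinary formula.

We fix finitely many *procedure definitions* $r(\bar z):=\beta_r$, one for each of some new relation symbols $r$. The body $\beta_r$ is any formula with free variables among $\bar z$. It may contain *calls* $r'(\bar s)$. The words *atom* and *literal* always refer to $L$.

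Procedures are read as in Fitting [Fit85]. Given an interpretation $B$ of $L$, assign to each $r$ a relation with values *true*, *false* and *undefined*. Evaluate formulas by Kleene's strong tables, with $\exists$ as a disjunction over the domain. Evaluating the bodies yields a new assignment. This operator $\Phi_B$ is monotone in the information order, and its transfinite iteration from the everywhere undefined assignment reaches the least fixed point $M_B$.

By *true in $B$* and *false in $B$* we refer to $M_B$. What is true or false in $M_B$ is so in every fixed point, in particular in every two-valued model of the completion. For call-free formulas this is classical truth.

We also fix a computable sequence $Ax=\tau_1,\tau_2,\dots$ of sentences of $L$, finite or infinite. It records what is known in advance about the interpretation. In [Apt00] it is empty.

Finally, let $I$ be a model of $Ax$, and let $\mathcal C$ be the class of the models of $Ax$ that satisfy the same ground atoms as $I$.

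**Definition 1.** A *query* is a formula $Q$, with free variables $\bar x=x_1,\dots,x_k$.

- An *answer* is a $k$-tuple $\bar t$ of terms. We write $B(\bar t)$ for the set of its values in $B$ under all valuations. For a set $A$ of answers, $B(A):=\bigcup_{\bar t\in A}B(\bar t)$.
- The answer $\bar t$ is *correct in $B$* if $Q$ is true at all tuples in $B(\bar t)$.
- A finite set $A$ *solves $Q$ in $B$* if $Q$ is true at the tuples in $B(A)$ and false at all other tuples.
- These properties hold *absolutely* if they hold in every $B\in\mathcal C$. A set that solves $Q$ absolutely is an *absolute solution*. □

For call-free $Q$, with the variables $\bar y$ of each answer renamed apart from $\bar x$, the set $A$ solves $Q$ in $I$ iff
$$I\models Q\leftrightarrow\bigvee_{\bar t\in A}\exists\bar y\,(x_1=t_1\wedge\dots\wedge x_k=t_k).$$
This is the form of the second part of Apt's theorem.

**Definition 2.** An *evaluator* is a deterministic algorithm that receives a query and may ask for the truth values of ground atoms. It returns a finite set of answers, returns *error*, or runs forever.

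It is *sound* if, over every model $B$ of $Ax$, each set it returns solves the query in $B$. It is *total* if it halts on all queries over all models of $Ax$. □

An evaluator runs identically over all members of $\mathcal C$. This gives the following observation.

**Note 1.** A set returned by a sound evaluator over $I$ is an absolute solution. □

Let us relate this to Apt's semantics, which acts on a substitution $\theta$ as follows.

- An equation, instantiated by $\theta$, is an assignment if one side is a variable absent from the other. Otherwise it succeeds if its sides coincide after evaluation of ground subterms, fails if they are ground with different values, and gives *error* in the remaining cases.
- Any other atom is tested if it is ground under $\theta$, and gives *error* if not.
- Conjunction is composition, with *error* propagated, and disjunction is union.
- $\neg\phi$ gives $\{\theta\}$ if $\phi$ has no outcome, gives $\emptyset$ if $\theta$ is an outcome of $\phi$, and gives *error* otherwise.
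- $\exists x\,\phi$ runs $\phi\{x/y\}$ for a fresh $y$ and then drops the binding of $y$.

The second part of his theorem needs a small correction. From the empty substitution, $(\exists x\;z=x)\wedge z=a$ yields $\{z/a,y/a\}$, but the formula is not equivalent to $z=a\wedge y=a$. All auxiliary variables must be quantified, including those that are not in the range of the answer. Since we use the corrected statement, we prove it.

**Note 2.** Let $\phi$ be call-free, let $\theta$ be idempotent, and let $\bar x$ be the free variables of $\phi\theta$. For each substitution $\eta$ computed by Apt's semantics from $\phi$ and $\theta$, the answer $\bar x\eta$ is absolutely correct for $\phi\theta$. If *error* is not an outcome, these answers form an absolute solution.

*Proof.* The computation tests only ground atoms, so it suffices to argue in one arbitrary interpretation. Write $\langle\eta\rangle$ for the conjunction of the equations in $\eta$. Let $X$ be a finite set containing the variables of $\phi$ and $\theta$, and let fresh variables be chosen outside $X$.

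We show by induction on $\phi$ that each computed $\eta$ is idempotent, that $\langle\eta\rangle\to\langle\theta\rangle\wedge\phi$, and that in the absence of *error*
$$\langle\theta\rangle\wedge\phi\to\bigvee_\eta\exists\bar v\,\langle\eta\rangle,$$
where $\bar v$ lists the variables of $\eta$ outside $X$.

For an assignment, $\langle\eta\rangle$ is equivalent to $\langle\theta\rangle\wedge\phi$. Tests and disjunctions are immediate. For a conjunction, apply the hypothesis to the second conjunct with $X$ enlarged by the variables of the intermediate substitution. For a negation, success is justified by the second implication and failure by the first. For a quantifier, add $y$ to $X$ and observe that dropping a binding of $y$ from an idempotent $\eta$ turns $\langle\eta\rangle$ into an equivalent of $\exists y\,\langle\eta\rangle$.

Now quantify existentially all variables other than $\bar x$. Then $\langle\theta\rangle\wedge\phi$ becomes $\phi\theta$, and $\langle\eta\rangle$ defines the set of values of $\bar x\eta$. □

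So, on call-free queries, Apt's semantics is a total sound evaluator.

## 3 Semantics of Literals

Let $K$ be the substructure of $I$ formed by the values of ground terms. It may be empty. Up to isomorphism, the interpretations that agree with $I$ on ground atoms are the *extensions* of $K$, that is, those containing $K$ as a substructure.

**Definition 3.** Let $\sigma$ be a set of literals, possibly with parameters from a structure $B$.

- $\sigma$ is *consistent over $B$* if some valuation satisfies it in some extension of $B$.
- $B[\sigma]$ is the structure presented by generators and relations as follows. The generators are the elements of $B$ and an infinite set of variables that includes those of $\sigma$. The relations are the atoms with parameters that are true in $B$, together with the atoms in $\sigma$. □

In $B[\sigma]$ each variable denotes its own generator. In $K[\sigma]$ we take all variables of the language as generators, so $K[\sigma]$ is countable and each of its elements is the value of a term. The following are the usual properties of a presentation.

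**Note 3.**

1. If $C$ extends $B$, every valuation in $C$ that satisfies the atoms in $\sigma$ induces a homomorphism $B[\sigma]\to C$ that is the identity on $B$.
2. Consequently, if $\sigma$ is consistent, then $B[\sigma]$ extends $B$ and satisfies $\sigma$.
3. An atom true in $B[\sigma]$ is true in $B[\sigma_0]$ for a finite $\sigma_0\subseteq\sigma$. So $\sigma$ is consistent if its finite subsets are. □

For finite $\sigma$ we need an explicit description. It combines congruence closure [NO80] with the free completion of a partial algebra, a method going back to Evans [Eva51].

Let $S$ be a finite set of terms that contains the terms of $\sigma$ and is closed under subterms. Partition $S\cup B$ into singletons, and merge classes by the following rules for as long as possible.

- **M1.** Merge $s$ and $s'$ if $s=s'$ is in $\sigma$.
- **M2.** Merge $f(\bar s),f(\bar s')\in S$ if $\bar s$ and $\bar s'$ have been merged componentwise.
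- **M3.** Merge $f(\bar s)\in S$ with $f_B(\bar b)$ if $\bar s$ has been merged componentwise with a tuple $\bar b$ from $B$.

Stop if two different elements of $B$ are merged. Constants count as function symbols of arity $0$.

We call an element of $B[\sigma]$ *old* if it belongs to $B$, *named* if it is the value of a term in $S$, and *new* if it is neither.

**Lemma 1.** Let $\sigma$ be finite and consistent over $B$.

(i) The old and the named elements of $B[\sigma]$ are the final classes of the merging process.

(ii) The new elements are created in stages. Each true equation $f(\bar c)=c$ holds in $B$, or is obtained by evaluating a term $f(\bar s)\in S$, or is the unique application for which the new element $c$ was created from earlier elements. Each true $p(\bar c)$ holds in $B$ or is obtained by evaluating an atom in $\sigma$.

(iii) If $B=K$ and $S$ has no parameters, the old named elements are the values of ground terms that use only function symbols from $S$ and together have at most $|S|$ distinct subterms.

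Moreover, consistency over $K$ of a finite set of literals of $L$ is decidable with finitely many tests of ground atoms.

*Proof.* Every merging step is valid under any valuation that satisfies $\sigma$ in an extension of $B$. So merging two different elements of $B$ proves inconsistency.

If this does not happen, M2 and M3 ensure that the classes form a partial algebra extending that of $B$. Add the remaining variables as new elements. Then repeatedly create one new element for each undefined application. Let the relations hold only where $B$ or $\sigma$ requires it. The result has the universal property of the presentation, which gives (i) and (ii).

Rule M3 is applied at most once to each term of $S$. Without parameters, every old named element is produced by M3 from elements produced earlier. This gives (iii).

For the last claim, represent elements of $K$ by ground terms. If no two different elements are merged, it remains to check that the relation atoms of $\sigma$ with old arguments hold in $K$, and that no negative literal of $\sigma$ fails. Both checks concern only named elements. □

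A *store* is a finite set of literals of $L$ that is consistent over $K$. We write $\sigma\vdash\bar s=\bar t$ if these equations hold in $K[\sigma]$. This relation is decidable in the same way.

**Example 1.** Take $\sigma=\{f(x)=a,\ x=g(f(x))\}$. Merging identifies $x$ with the value of $g(a)$, and then $a$ with the value of $f(g(a))$. So $\sigma$ is a store iff $I\models f(g(a))=a$, and in that case $\sigma\vdash x=g(a)$. Apt's semantics gives *error* for both orders of the two equations. □

## 4 A Denotational Semantics with Levels

An *address* is a finite sequence $w$ of natural numbers. Its *weight* is $|w|:=\sum_j(w_j+1)$, and $wi$ denotes $w$ extended by $i$. Only finitely many addresses have a given weight.

Besides the *ordinary* variables, in which formulas are written, we use a *local* variable $y_w$ for each address $w$. Fix an effective enumeration $e_0,e_1,\dots$ of all terms such that
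$$y_w\text{ occurs in }e_i\text{ only if }|w|\le i. \tag{1}$$
To obtain one, list every term infinitely often and replace the entries that violate (1) by an ordinary variable. Put $T_n:=\{e_0,\dots,e_n\}$.

An *environment* $\rho$ is a substitution of terms for ordinary variables, and $id$ is the empty one. At level $n$, a formula has two meanings $[\![\phi]\!]^+_w\rho$ and $[\![\phi]\!]^-_w\rho$, which assert it and deny it, respectively. Each maps a store to a finite set of stores. For such mappings, $f;g$ denotes sequential composition and $f\cup g$ pointwise union.

If $|w|>n$, both meanings map $\sigma$ to $\{\sigma\}$. Suppose that $|w|\le n$. For an atom $P$, the mapping $[\![P]\!]^+_w\rho$ adds $P\rho$ to the store and $[\![P]\!]^-_w\rho$ adds $\neg P\rho$. The result is $\emptyset$ if the enlarged set is inconsistent. The other clauses are:

$$
\begin{aligned}
{[\![\neg\phi]\!]}^\pm_w\rho&:=[\![\phi]\!]^\mp_{w0}\rho,\\
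{[\![\phi\wedge\psi]\!]}^+_w\rho&:=[\![\phi]\!]^+_{w0}\rho\ ;\ [\![\psi]\!]^+_{w1}\rho,\\
{[\![\phi\wedge\psi]\!]}^-_w\rho&:=[\![\phi]\!]^-_{w0}\rho\ \cup\ [\![\psi]\!]^-_{w1}\rho,\\
{[\![\phi\vee\psi]\!]}^+_w\rho&:=[\![\phi]\!]^+_{w0}\rho\ \cup\ [\![\psi]\!]^+_{w1}\rho,\\
{[\![\phi\vee\psi]\!]}^-_w\rho&:=[\![\phi]\!]^-_{w0}\rho\ ;\ [\![\psi]\!]^-_{w1}\rho,\\
{[\![\exists x\,\phi]\!]}^+_w\rho&:=[\![\phi]\!]^+_{w0}\,\rho[x\mapsto y_w],\\
{[\![\exists x\,\phi]\!]}^-_w\rho&:=[\![\phi]\!]^-_{w0}\,\rho[x\mapsto e_0]\ ;\ \dots\ ;\ [\![\phi]\!]^-_{wn}\,\rho[x\mapsto e_n],\\
{[\![r(\bar s)]\!]}^\pm_w\rho&:=[\![\beta_r]\!]^\pm_{w0}\,\{\bar z/\bar s\rho\}.
\end{aligned}
$$

The meanings of a compound formula depend only on those of its immediate parts. The weight grows in every clause, so the equations for the procedures have a unique solution and every computation terminates.

To run a formula, we assert it together with those of the first $n$ axioms that exist:
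$$R_n(\phi,\rho):=\bigl([\![\phi]\!]^+_{(0)}\rho\ ;\ [\![\tau_1]\!]^+_{(1)}id\ ;\ \dots\ ;\ [\![\tau_n]\!]^+_{(n)}id\bigr)(\emptyset).$$

**Definition 4.** Let $Q$ be a query.

- An answer $\bar t$ *passes at level $n$* if $R_n(\neg Q,\{\bar x/\bar t^{\,\circ}\})=\emptyset$. Here $\bar t^{\,\circ}$ is a fixed variant of $\bar t$ that contains only ordinary variables.
- A store $\sigma$ is *covered at level $n$* if $\sigma\vdash\bar x=\bar t$ for some $\bar t\in T_n^k$ that passes at level $n$.
- $\mathit{Out}_n(Q)$ consists of the $\bar t\in T_n^k$ that pass at level $n$, together with *error* if some store in $R_n(Q,id)$ is not covered at level $n$. □

By Lemma 1, $\mathit{Out}_n(Q)$ is computable with finitely many tests of ground atoms.

**Example 2.** Let $Ax$ be empty. At all large levels, the query $(p(x)\vee\neg p(x))\wedge y=f(x)$ yields two stores. The answer $(x,f(x))$ passes and covers both, so there is no error, although $p(x)$ never becomes ground. □

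**Example 3.** Over the integers define
$$\mathit{even}(z):=z=0\vee(\neg(z=0)\wedge\neg\mathit{even}(z-1)).$$
Each of $0,2,4,\dots$ belongs to $\mathit{Out}_n(\mathit{even}(x))$ for large $n$. By Theorem 1 below *error* is always present as well, because $\mathit{even}(-1)$ is undefined. □

The positive clauses retain Apt's reading of conjunction, disjunction and quantification, and the use of a store follows [AV02]. The clauses for $\exists$ are those of a Herbrand expansion, with the local variables in place of Skolem terms. An answer is accepted when the negated query finitely fails on it.

## 5 Soundness and Completeness

The lemmas of this section follow the classical argument for signed tableaux and Hintikka sets [Smu68], in the three-valued setting of [Fit85, Kun87].

Fix $\phi$ and an environment $\rho$ without local variables. Unfolding the clauses without a bound on the weight gives a forest, whose nodes carry an address, a sign, a formula and an environment. The roots correspond to $\phi$ and to the axioms. A node for a denied existential formula has one child for every $e_i$.

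The nodes whose clause is a union are *choice nodes*. A *strategy* $\kappa$ selects one child of each choice node. It *reaches* the roots, the selected child of each reached choice node, and all children of the other reached nodes. Let $\sigma(\kappa)$ be the set of literals added at the reached atomic nodes, and let $\sigma_n(\kappa)$ be the part added at weight at most $n$.

By induction on the clauses,
$$R_n(\phi,\rho)=\{\sigma_n(\kappa)\mid\kappa\text{ a strategy},\ \sigma_n(\kappa)\text{ consistent}\}. \tag{2}$$
Hence every store at level $n+1$ contains a store at level $n$. This yields the first part of the next note. The second part is König's lemma.

**Note 4.**

1. An answer that passes at level $n$ passes at all higher levels. If *error* is absent at level $n$, it is absent at all higher levels.
2. Let $X_0\supseteq X_1\supseteq\cdots$ be nonempty sets of strategies, where membership in each $X_n$ depends on finitely many choices. Then some strategy belongs to all $X_n$. □

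Given an interpretation and a valuation, call a node *tenable* if its formula, read through its environment, is not false (for the sign $+$) or not true (for the sign $-$).

**Lemma 2.** Let $B\in\mathcal C$, and let $\alpha$ be a valuation of the ordinary variables under which $\phi\rho$ is not false in $B$. Then for some strategy $\kappa$ an extension of $\alpha$ satisfies $\sigma(\kappa)$. In particular, for each $n$ it satisfies a store in $R_n(\phi,\rho)$.

*Proof.* By (1), the environment at address $w$ contains only local variables of weight less than $|w|$. So we can define $\alpha(y_w)$ by induction on $|w|$. If the node at $w$ is a tenable assertion of $\exists x\,\psi$, choose a value of $x$ for which $\psi$ is not false. Otherwise choose any value.

The roots are tenable. A tenable choice node has a tenable child, which we let $\kappa$ select. All children of the other tenable nodes are tenable; for calls this holds because $M_B$ is a fixed point. So all reached nodes are tenable. Atoms are two-valued, so the literals of $\sigma(\kappa)$ are true. The last claim follows from (2). □

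**Lemma 3.** Suppose that all $\sigma_n(\kappa)$ are consistent. Then $B:=K[\sigma(\kappa)]$ is a countable member of $\mathcal C$ in which $\phi\rho$ is not false.

*Proof.* By Note 3, $B$ extends $K$ and satisfies $\sigma(\kappa)$. Call an assignment $M$ of three-valued relations to the procedure symbols *compatible* if all reached calls are tenable under $M$.

For compatible $M$ all reached nodes are tenable, by induction on their formulas. In the case of a denied existential formula we use that every element of $B$ is the value of some $e_i$. In particular the children of the reached calls are tenable under $M$. This means that $\Phi_B(M)$ is compatible.

The everywhere undefined assignment is compatible, and so is the supremum of a chain of compatible assignments. Hence $M_B$ is compatible, and the roots are tenable under it. The axioms are two-valued, so they are true in $B$. □

**Theorem 1 (Soundness and Completeness).** Let $I$ be a model of $Ax$ and let $Q$ be a query, possibly with calls of recursive procedures.

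(i) An answer is absolutely correct iff it belongs to $\mathit{Out}_n(Q)$ for some $n$.

(ii) If $\mathit{error}\notin\mathit{Out}_n(Q)$, then $\mathit{Out}_n(Q)$ solves $Q$ absolutely, and in particular in $I$.

(iii) The following are equivalent:

- (a) $\mathit{error}\notin\mathit{Out}_n(Q)$ for some $n$, and hence for all larger $n$;
- (b) some sound evaluator returns a set for $Q$ over $I$;
- (c) $Q$ has an absolute solution.

If $Ax$ is empty, they are also equivalent to:

- (d) $Q$ is nowhere undefined in the members of $\mathcal C$, and every surjective homomorphism $B\to C$ between members of $\mathcal C$ maps the set of tuples satisfying $Q$ in $B$ onto the corresponding set in $C$.

*Proof.* (i) Suppose that $\bar t$ is not correct in some $B\in\mathcal C$. Then $\neg Q$ is not false at some value of $\bar t^{\,\circ}$. By Lemma 2, $\bar t$ passes at no level.

Conversely, suppose that $\bar t$ passes at no level. In the forest for $\neg Q$ and $\{\bar x/\bar t^{\,\circ}\}$, apply Note 4 to the sets $\{\kappa\mid\sigma_n(\kappa)\text{ consistent}\}$. Lemma 3 then gives a countable member of $\mathcal C$ in which $\bar t$ is not correct.

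Since $\bar t\in T_n^k$ for large $n$, this proves (i). It also shows that an answer correct in all countable members of $\mathcal C$ is absolutely correct.

(ii) The answers are absolutely correct by (i). Suppose that $Q$ is not false at $\bar b$ in $B\in\mathcal C$. By Lemma 2, a valuation that sends $\bar x$ to $\bar b$ satisfies a store $\sigma\in R_n(Q,id)$. This store is covered, so $\sigma\vdash\bar x=\bar t$ for some $\bar t\in\mathit{Out}_n(Q)$. By Note 3, $\bar b\in B(\bar t)$.

(iii) The evaluator that returns the first error-free $\mathit{Out}_n(Q)$ is sound by (ii). So (a) implies (b). By Note 1, (b) implies (c). In turn, (c) implies:

> $(*)$ In every countable $B\in\mathcal C$, each tuple at which $Q$ is not false belongs to $B(\bar t)$ for some absolutely correct $\bar t$.

We show that $(*)$ implies (a). Suppose that *error* occurs at all levels. In the forest for $Q$ and $id$, let $X_n$ consist of the strategies $\kappa$ such that $\sigma_n(\kappa)$ is consistent and not covered at level $n$. These sets are nonempty and decreasing, so some $\kappa$ belongs to all of them.

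By Lemma 3, $Q$ is not false at $\bar x$ in $B:=K[\sigma(\kappa)]$. Every element of $B$ is the value of a term, and instances of absolutely correct answers are absolutely correct. So by $(*)$ we have $B\models\bar x=\bar t$ for an absolutely correct $\bar t$. For large $n$, Note 3 gives $\sigma_n(\kappa)\vdash\bar x=\bar t$, and (i) gives $\bar t\in\mathit{Out}_n(Q)$. This contradicts $\kappa\in X_n$.

Finally, let $Ax$ be empty. A surjective homomorphism $B\to C$ maps $B(A)$ onto $C(A)$, so (c) implies (d).

Assume (d) and put $F:=K[\emptyset]$. By Note 3, any values in a countable $C\in\mathcal C$ for finitely many variables extend to a surjective homomorphism $F\to C$. Let $Q$ be not false, and hence true, at $\bar b$ in a countable $B\in\mathcal C$. By (d), $\bar b$ is the image of a tuple $\bar t$ that satisfies $Q$ in $F$, so $\bar b\in B(\bar t)$. By (d) again, $\bar t$ is correct in every countable $C\in\mathcal C$. So it is absolutely correct, and $(*)$ holds. □

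Informally, an error that survives all levels is due to missing information: the ground atoms and the axioms do not determine a finite solution. With enough axioms nothing is missing.

**Corollary 1.** Suppose that $Ax$ axiomatizes the first-order theory of $I$ and that $Q$ is call-free. Then *error* is absent at some level iff some finite set solves $Q$ in $I$.

*Proof.* That $A$ solves $Q$ is a first-order sentence, and all members of $\mathcal C$ are elementarily equivalent. □

For instance, the theory of $(\mathbb N,0,1,+)$ is decidable. Each set definable in this structure is a finite union of sets $\{\bar a+y_1\bar p_1+\dots+y_j\bar p_j\mid\bar y\in\mathbb N^j\}$, where $\bar a$ and the $\bar p_i$ are vectors of natural numbers [GS66]. With this theory as $Ax$, every call-free query is therefore solved at some level.

## 6 The Size of Answers

In this section $Ax$ is empty and $Q$ is call-free. So $\mathcal C$ consists of the extensions of $K$.

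The *size* of an answer is the number of its distinct subterms. An atom is *flat* if it has the form $u=v$, $f(\bar u)=v$ or $p(\bar u)$, with variables $u,v,\bar u$. A formula is flat if its atoms are. Every call-free formula can be effectively rewritten into an equivalent flat one. We put $\exp_0(m):=m$ and $\exp_{j+1}(m):=2^{\exp_j(m)}$.

As before, let $F:=K[\emptyset]$. If the value of $\bar t$ in $F$ belongs to $F(\bar t')$, then $B(\bar t)\subseteq B(\bar t')$ for all $B\in\mathcal C$, by Note 3. Deleting such members one at a time makes an absolute solution *irredundant*: no member stands in this relation to another.

**Lemma 4.** Let $A$ be an irredundant absolute solution and $\bar t\in A$. Let $\gamma$ be a store consisting of atoms, and let $S$ consist of $\bar x$ and the subterms of $\gamma$. Suppose that $\bar x\in K[\gamma](A)$ and that a homomorphism $g:K[\gamma]\to F$ maps $\bar x$ to $\bar t$.

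Then, after ground subterms are replaced by ground terms of the same value, $\bar t$ has size at most $2|S|$ and uses only function symbols of $\gamma$. Moreover, $\gamma\vdash\bar x=\bar t\delta$ for a substitution $\delta$ that maps each variable of $\bar t$ into $S$.

*Proof.* For some $\bar t'\in A$, a homomorphism $\iota:F\to K[\gamma]$ maps $\bar t'$ to $\bar x$. Applying $g$ gives $\bar t\in F(\bar t')$, so $\bar t'=\bar t$ by irredundancy. Thus $g\iota$ fixes $\bar t$.

In $F$ the value of a non-ground term is new, and determines the head symbol and the values of the arguments. Hence $g\iota$ fixes the values of all subterms of $\bar t$. So $\iota$ is injective on these values, and it sends no non-ground subterm to an old element.

Each $\iota(t_i)=x_i$ is named. Let $f(\bar u)$ be a non-ground subterm with a named image. This image is neither old nor new. By Lemma 1(ii), $f$ occurs in $S$ and the images of $\bar u$ are named. Descending in this way, we see that all non-ground subterms and all maximal ground subterms have named images. For the variables this gives $\delta$.

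Replace the maximal ground subterms by the terms of Lemma 1(iii), one for each value. There are then at most $|S|$ ground subterms. Non-ground subterms with equal values in $F$ have become identical, so there are at most $|S|$ of these too. □

We now need a suitable $\gamma$ whose size depends only on $Q$. Rossman [Ros08] proved his equirank theorem for relational languages by passing to extensions that retract onto the given structures and are homogeneous enough for a back-and-forth argument. We follow this plan. The additional difficulty is that a witness generates infinitely many terms and may force equalities with existing elements. Lemma 1 controls both effects.

A *retraction* onto a substructure is a homomorphism to it that is the identity on it.

**Definition 5.** An interpretation $C$ is *rich* if, for every finite set $\gamma$ of atoms with parameters that is satisfiable in $C$, there are

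- a substructure $C_0$ containing the parameters,
- a valuation $\alpha$ satisfying $\gamma$ in $C$, and
- a homomorphism $C\to C_0[\gamma]$ that is the identity on $C_0$ and maps $\alpha(v)$ to $v$ for each variable $v$ of $\gamma$. □

**Lemma 5.** Every interpretation $B$ has a rich extension $B^*$ that retracts onto $B$.

*Proof.* Put $B_0:=B$ and $B_{i+1}:=B_i[\sigma_i]$. Here $\sigma_i$ is the union of variable-disjoint copies of all finite sets of atoms with parameters in $B_i$ that are satisfiable in $B_i$. Then $\sigma_i$ is satisfiable in $B_i$, so $B_{i+1}$ extends $B_i$ and retracts onto it. Composing these retractions, we see that $B^*:=\bigcup_iB_i$ retracts onto every $B_i$.

A finite $\gamma$ satisfiable in $B^*$ is satisfiable in some $B_i$. Take $C_0:=B_i$, and let $\alpha$ be given by the copy of $\gamma$ in $\sigma_i$. Map $B_{i+1}$ to $B_i[\gamma]$ by sending this copy to $\gamma$ and the other copies to their solutions in $B_i$. Precede this map by the retraction of $B^*$ onto $B_{i+1}$. □

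Let $L_0$ be the finite set of symbols of $Q$. An *$\ell$-pattern* for $m$-tuples is a formula $\exists\bar u\,\psi(z_1,\dots,z_m,\bar u)$, where $\psi$ is a conjunction of flat $L_0$-atoms and $m+|\bar u|\le\ell$. Homomorphisms preserve patterns. We write $(B,\bar b)\equiv_\ell(C,\bar c)$ if the two tuples satisfy the same $\ell$-patterns.

Up to renaming and repetition of conjuncts there are finitely many $\ell$-patterns. Take those true of $\bar b$, make their bound variables distinct, and collect their atoms. We call the resulting set the *$\ell$-description* of $(B,\bar b)$. It includes the atoms $z_i=z_i$.

The number of flat $L_0$-atoms in $\ell$ variables is polynomial in $\ell$. So we can compute from $L_0$ a number $d\ge1$ such that, for $\ell\ge2$, every $\ell$-description has at most $\ell^+-2\ell$ distinct subterms, where
$$\ell^+:=2^{\ell^d}.$$

**Lemma 6.** Let $C$ be rich and $(B,\bar b)\equiv_{\ell^+}(C,\bar c)$, where the tuples have length $m<\ell$ and $\ell\ge2$. Then for each $b'\in B$ there is $c'\in C$ with $(B,\bar b,b')\equiv_\ell(C,\bar c,c')$.

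*Proof.* Let $\gamma(\bar z,z',\bar u)$ be the $\ell$-description of $(B,\bar b,b')$. Fix a valuation $\beta$ that satisfies it in $B$ with $\bar z\mapsto\bar b$ and $z'\mapsto b'$.

The formula $\exists z'\bar u\bigwedge\gamma$ is an $\ell^+$-pattern, so $\gamma':=\gamma(\bar c,z',\bar u)$ is satisfiable in $C$. Take $C_0$ and $\alpha$ from Definition 5, and put $c':=\alpha(z')$ and $D:=C_0[\gamma']$. Every $\ell$-pattern true of $(\bar b,b')$ is then true of $(\bar c,c')$.

Conversely, let an $\ell$-pattern $\chi$ be true of $(\bar c,c')$ in $C$. Then it is true of $(\bar c,z')$ in $D$. Let $U\subseteq D$ consist of this tuple and the witnesses, so that $|U|\le\ell$. It suffices to find a map $h:U\to B$ that preserves flat $L_0$-atoms and sends $(\bar c,z')$ to $(\bar b,b')$.

Apply Lemma 1 to $D$, with $S$ the set of subterms of $\gamma'$. We define $h$ in three steps.

1. *Old elements.* Let $O$ consist of the old elements that are named or belong to $U$. Form the pattern that has a bound variable for each member of $O$, lists the flat $L_0$-atoms true among them, and equates each $z_i$ with the variable for $c_i$. It has at most $m+|S|+\ell\le\ell^+$ variables. It is true of $\bar c$, and hence of $\bar b$. This gives a map $h:O\to B$ that preserves flat $L_0$-atoms and sends $\bar c$ to $\bar b$.

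2. *Named elements.* Evaluate the terms of $S$ in $B$, using $\beta$ for the variables and $h$ for the members of $O$. Every merging step for $\gamma'$ joins objects with the same value in $B$. For M1 this holds because $\beta$ satisfies $\gamma$, and for M2 it holds by induction. For M3 it holds because the equation of $C_0$ used there relates old named elements, and so is preserved by $h$. By Lemma 1(i), this evaluation extends $h$ to all named elements, with $h(z')=b'$.

3. *New elements.* Treat the new members of $U$ in their order of creation. If $c$ was created for $f(\bar e)$ and $h$ is already defined on $\bar e$, put $h(c):=f_B(h(\bar e))$. Otherwise choose $h(c)$ arbitrarily.

Consider a flat $L_0$-atom that is true among members of $U$. If it is an equality between elements, it is trivially preserved. Otherwise, by Lemma 1(ii), it holds in $C_0$, or comes from a term or atom of $\gamma'$, or records the creation of a new element. It is then preserved by step 1, 2 or 3, respectively. So $\chi$ is true of $(\bar b,b')$. □

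**Theorem 2 (Size of Answers).** Let $Ax$ be empty.

(i) Let $Q$ be a flat call-free query with $k$ free variables and quantifier rank $q$. If $Q$ has an absolute solution over $I$, then it has one whose answers use only function symbols of $Q$ and have size at most
$$\exp_{q+1}\bigl((k+q+2)^{2d}\bigr).$$
Here $d$ depends only on the symbols of $Q$, and not on $I$.

(ii) There are a finite language and an interpretation with the following property. For every $j$, some flat call-free query with one free variable and quantifier rank $3j+1$ has an absolute solution, and each of its absolute solutions contains an answer of size greater than $\exp_j(1)$.

*Proof.* (i) Put $\ell_0:=k+q+2$ and $\ell_{j+1}:=\ell_j^+$. For $j\le q$, tuples of length at most $k+q-j$ in rich interpretations that are related by $\equiv_{\ell_j}$ satisfy the same flat $L_0$-formulas of rank at most $j$. This follows by induction on $j$: flat atoms are patterns, and Lemma 6, used in both directions, handles a quantifier.

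Let $A$ be an irredundant absolute solution and $\bar t\in A$. Let $\gamma$ be the $\ell_q$-description of $(F,\bar t)$, written with $\bar x$ for $\bar z$, and put $G:=K[\gamma]$. By Note 3, a homomorphism $g:G\to F$ maps $\bar x$ to $\bar t$. Together with the choice of $\gamma$ this gives $(G,\bar x)\equiv_{\ell_q}(F,\bar t)$. The inclusions and retractions of Lemma 5 preserve patterns, so
$$(G^*,\bar x)\equiv_{\ell_q}(F^*,\bar t).$$

Both $F^*$ and $G^*$ belong to $\mathcal C$. Since $\bar t$ is absolutely correct, it satisfies $Q$ in $F^*$. Hence $\bar x$ satisfies $Q$ in $G^*$, and so $\bar x\in G^*(A)$. Retracting, we get $\bar x\in G(A)$.

Lemma 4 now applies and bounds the size of $\bar t$ by $2\ell_{q+1}$. The numbers $u_j:=2d\,\ell_j^d$ satisfy $u_{j+1}\le2^{u_j}$, $u_0\le\ell_0^{2d}$ and $2\ell_{q+1}\le u_{q+1}$. This gives the stated bound.

(ii) Take $\mathbb N$ with $0$, the successor $\mathit{suc}$, and the projections $\mathit{fst},\mathit{snd}$ of Cantor's pairing function. Then $K=\mathbb N$. Put $N_j:=\exp_j(1)$. For a word $\omega=f_1\cdots f_N$ over the three unary symbols, write $\omega(x)$ for $f_N(\cdots f_1(x)\cdots)$.

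For each $\omega$ of length $N_j$ we construct a flat formula $E_\omega(x,y)$ of rank $3j$, using only $\wedge$ and $\exists$. It will imply $y=\omega(x)$ in every interpretation, and be equivalent to this equation in $\mathbb N$.

For $j=0$ take $f_1(x)=y$. For length $N=N_{j+1}$, let $\pi_1,\dots,\pi_N$ be all words of length $N_j$ over $\mathit{fst},\mathit{snd}$. Let $H_0(z,u)$ be $u=x$, and let $H_i$ be $E_{\pi_i}$ for $i\ge1$. Put
$$E_\omega(x,y):=\exists z\Bigl(H_N(z,y)\wedge\bigwedge_{i=1}^N\exists u\,\exists v\,\bigl(H_{i-1}(z,u)\wedge H_i(z,v)\wedge f_i(u)=v\bigr)\Bigr).$$
The conjuncts force $\pi_i(z)=f_i(\cdots f_1(x)\cdots)$ for each $i$, and so $y=\omega(x)$. In $\mathbb N$ such a $z$ exists, because $z\mapsto(\pi_1(z),\dots,\pi_N(z))$ is onto $\mathbb N^N$.

Now let $\omega=\mathit{suc}^{N_j}$ and $Q(y):=\exists x\,(0=x\wedge E_\omega(x,y))$. Existential formulas persist in extensions. So $Q$ defines $\{N_j\}$ in every extension of $\mathbb N$, and it has an absolute solution.

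Every absolute solution is nonempty. Its answers have the old value $N_j$ in $F$, so they are ground. None of the three functions increases its argument by more than $1$. Hence these answers have size greater than $N_j$. □

Up to renaming of variables, part (i) leaves a finite list of candidate answers, computable from $Q$. Search in the interpretation may be needed to choose among them, but it never has to supply a term outside the list.

## 7 Termination

We now ask when the level can be fixed before the interpretation is known.

**Theorem 3 (Termination).**

(i) From a total sound evaluator and a query $Q$ one can compute a level $n$ such that $\mathit{error}\notin\mathit{Out}_n(Q)$ over every model of $Ax$ over which the evaluator returns a set for $Q$.

(ii) Let $Ax$ be empty. From a quantifier-free call-free query $Q$ one can compute a level $n$ such that, over every interpretation, $\mathit{error}\notin\mathit{Out}_n(Q)$ iff $Q$ has an absolute solution.

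(iii) Let $Ax$ be empty, and let $L$ contain a constant, a unary function symbol and a unary relation symbol $p$. Every total sound evaluator returns *error* for $\exists x\,p(x)$ over some interpretation over which this query has an absolute solution.

*Proof.* (i) Call a finite conjunction $\Delta$ of ground literals *good for $n$* if, using only tests that are answered by $\Delta$, either the evaluator returns *error* or the computation of $\mathit{Out}_n(Q)$ ends without *error*.

By Theorem 1(iii), every model of $Ax$ satisfies a conjunction that is good for some level. By compactness, $Ax\models\Delta_1\vee\dots\vee\Delta_j$ with each $\Delta_i$ good for some $n_i$. The good pairs and the consequences of $Ax$ are recursively enumerable, so such a family can be found by search. By Note 4, $n:=\max_in_i$ is as required.

(ii) Let $m$ be the number of distinct subterms of $Q$. The forests for $Q$ and $\neg Q$ are finite. Choose $n$ at least as large as all their weights, and such that $T_n$ contains all terms of size at most $3m$ built from $\bar x$ and the function symbols of $Q$. The sets $R_n(\neg Q,\rho)$ no longer change from this level on. So every absolutely correct answer passes at level $n$.

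One direction is Theorem 1(ii). For the other, let $A$ be an irredundant absolute solution and $\sigma\in R_n(Q,id)$. By Lemma 3, $Q$ is true at $\bar x$ in $K[\sigma]$. So $\bar x\in K[\sigma](\bar t)$ for some $\bar t\in A$.

Let $\gamma$ be the set of atoms of $Q$ that are true at $\bar t$ in $F$. A homomorphism $K[\gamma]\to F$ maps $\bar x$ to $\bar t$, so these two tuples satisfy the same atoms of $Q$. Hence $\bar x$ satisfies $Q$ in $K[\gamma]$, that is, $\bar x\in K[\gamma](A)$. Lemma 4 gives an absolutely correct answer $\bar t\delta\in T_n^k$, of size at most $3m$, with $\gamma\vdash\bar x=\bar t\delta$.

Since $\bar x\in K[\sigma](\bar t)$, the atoms of $\gamma$ hold in $K[\sigma]$. So $\sigma\vdash\bar x=\bar t\delta$, and $\sigma$ is covered.

(iii) Interpret the constant and the function symbol as zero and successor on $\mathbb N$, and let $p$ be empty. The query is false here and true in some extension. By Note 1 the evaluator returns *error*, after finitely many tests.

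Now let $p$ hold of a single number at which it was not tested. The evaluator again returns *error*, although the query has become true in all extensions. □

By Note 2, part (i) applies to Apt's semantics. The same compactness argument also describes exactly what that semantics can express.

**Corollary 2.** A query $Q$, possibly with calls, has an absolute solution over every model of $Ax$ iff there is a call-free formula $Q'$ with the same free variables such that, in every model of $Ax$,

- $Q$ and $Q'$ have the same truth values, and
- Apt's semantics of $Q'$, started from the empty substitution, does not yield *error*.

*Proof.* If $Q'$ exists, apply Note 2. Conversely, as in the proof of Theorem 3(i), we find $\Delta_1,\dots,\Delta_j$ whose disjunction follows from $Ax$, where each $\Delta_i$ determines an error-free outcome $A_i$. Rename the variables $\bar y$ of each answer apart from $\bar x$ and put
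$$Q':=\bigwedge_{h=1}^k x_h=x_h\ \wedge\ \bigvee_{i=1}^j\Bigl(\Delta_i\wedge\bigvee_{\bar t\in A_i}\exists\bar y\,(x_1=t_1\wedge\dots\wedge x_k=t_k)\Bigr).$$
Empty conjunctions are written as $\exists y\,(y=y)$, and empty disjunctions as its negation. By Theorem 1(ii), $Q'$ agrees with $Q$. Its execution meets only trivial identities, ground tests and assignments. □

## 8 Conclusions and Future Work

We have strengthened the Soundness Theorem of [Apt00] to a soundness and completeness theorem that also covers recursive procedures. Completeness is relative to sound algorithms that test ground atoms, and it holds in the limit over the levels. Theorem 3(iii) shows that in general no terminating semantics can achieve it.

We have made no attempt at efficiency, since the answers are generated by enumeration and then tested. For quantifier-free formulas it would be useful to extract them directly from the merging process and to determine the complexity of the problem.

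Two questions about Theorem 2 remain. Its lower bound concerns the quantifier rank, and the formulas that attain it are long, so the best bound in terms of the length of the formula is left open. Further, its proof uses that $\mathcal C$ is closed under free extensions. We do not know for which nonempty sets of axioms a computable bound survives.

## References

[AB99] K. R. Apt and M. Bezem. Formulas as programs. In *The Logic Programming Paradigm: A 25-Year Perspective*. Springer, 1999. arXiv:cs/9811017.

[Apt00] K. R. Apt. A denotational semantics for first-order logic. In *Computational Logic (CL 2000)*, LNCS 1861, pages 53–69, 2000. arXiv:cs/0005008.

[AV02] K. R. Apt and C. F. M. Vermeulen. First-order logic as a constraint programming language. In *LPAR 2002*, LNCS 2514, pages 19–35, 2002. arXiv:cs/0208032.

[Cla78] K. L. Clark. Negation as failure. In *Logic and Data Bases*, pages 293–322. Plenum, 1978.

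[EHJ93] M. Escobar-Molano, R. Hull, and D. Jacobs. Safety and translation of calculus queries with scalar functions. In *PODS 1993*.

[Eva51] T. Evans. The word problem for abstract algebras. *Journal of the London Mathematical Society*, 26:64–71, 1951.

[Fit85] M. Fitting. A Kripke–Kleene semantics for logic programs. *Journal of Logic Programming*, 2:295–312, 1985.

[GLM+25] P. Guagliardo, L. Libkin, V. Marsault, W. Martens, F. Murlak, L. Peterfreund, and C. Sirangelo. Queries with external predicates. In *ICDT 2025*, LIPIcs 328, article 22, 2025.

[GS66] S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics*, 16:285–296, 1966.

[Kun87] K. Kunen. Negation in logic programming. *Journal of Logic Programming*, 4:289–308, 1987.

[NO80] G. Nelson and D. C. Oppen. Fast decision procedures based on congruence closure. *Journal of the ACM*, 27:356–364, 1980.

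[Ros08] B. Rossman. Homomorphism preservation theorems. *Journal of the ACM*, 55(3), 2008.

[Smu68] R. M. Smullyan. *First-Order Logic*. Springer, 1968.

[Stu95] P. J. Stuckey. Negation and constraint logic programming. *Information and Computation*, 118:12–33, 1995.

[Suc98] D. Suciu. Domain-independent queries on databases with external functions. *Theoretical Computer Science*, 190:279–315, 1998.

[Ver03] C. F. M. Vermeulen. Sound search in a denotational semantics for first order logic. arXiv:cs/0307067, 2003.

[Ver04] C. F. M. Vermeulen. Axiomatization of a denotational semantics for first-order logic. *Logic Journal of the IGPL*, 12(4):277–299, 2004.
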